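\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof that Threshold Updating Minimizes Age under Poisson Full Battery Recharges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor spends one unit of energy on each status update, and updates reach a destination instantly and without error. Its battery holds $B$ units and is refilled completely at the points of a unit rate Poisson process. Arafa, Yang and Ulukus showed that, among uniformly bounded online policies, the long term average age of information is minimized by a {\it renewal policy} with explicit {\it energy dependent thresholds}. We give a short proof that covers every finite $B$ and all online policies. The thresholds themselves serve as a potential: we prove one inequality for the interval between two updates, by comparing two integrands, and sum it over the updates. No reduction to renewal policies and no Lagrange multipliers are needed. The same argument shows that the expected cumulative age of the threshold policy is within $4$ of the optimum on every finite horizon.
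\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy must decide when to report to its destination without knowing when its battery will next be charged. Its performance is measured by the age of information \cite{kaul}, which here is the time since its last report. Reporting early lowers the age now, but risks a long silence later.

Age minimization with harvested energy goes back to \cite{yates,bacinoglu15}. For Poisson energy arrivals and a one unit battery, Wu, Yang and Wu \cite{wu} proved that a single threshold is optimal among {\it uniformly bounded} policies, a class defined by a second moment condition on the inter-update times. Larger batteries that charge one unit at a time are treated in \cite{arafa20} by renewal and Lagrangian methods, and in \cite{bacinoglu19}, for general online policies, by optimal stopping and a vanishing discount argument.

The closest work is that of Arafa, Yang and Ulukus \cite{arafa18}, with its journal version \cite{arafa20}, in which each arrival fills the battery. The optimal policy for this model and the recursion for its thresholds are due to them. Their proof, the only one we know for this model, has three stages. First, uniformly bounded policies are reduced to renewal policies by averaging over histories, with a boundary estimate adapted from \cite{wu}. Next, the resulting ratio is turned into a parametric problem. Finally, Lagrangian conditions are solved for $B-1$ scalars and one function, under ordering assumptions that are checked afterwards.

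In this paper, we replace these stages by one inequality and a telescoping sum. Certifying a policy by a potential, or relative value function, is the classical verification method of average cost control \cite{ross70}; see \cite{sun} for a use in age problems. Subtracting a multiple of the elapsed time from the cost is the device of \cite{dinkelbach}, which \cite{arafa18} also uses. Our contribution is the observation that, under full recharges, {\it the potential is the threshold sequence itself}, shifted by one index, and that verifying this takes only a pointwise comparison. We recover the renewal structure, the thresholds and the optimal age of \cite{arafa18}, without the boundedness assumption.

\section{System Model and Problem Formulation}

The battery size is an integer $B\geq1$. At time $s_0=0$ the battery is full and the age is zero. Energy arrives at the points of a Poisson process of rate $1$, and each arrival fills the battery. Updates cost one unit each, are delivered immediately, and are sent at times $s_1\leq s_2\leq\cdots$ in $[0,\infty]$.

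Write $x_i\triangleq s_i-s_{i-1}$, and let $\tau_i$ be the wait from $s_{i-1}$ to the first strictly later arrival. The energy $e_i$ left just after update $i$ obeys $e_0=B$ and
\begin{align}\label{eq_battery}
e_i=\begin{cases}e_{i-1}-1,& x_i<\tau_i,\\ B-1,& x_i\geq\tau_i.\end{cases}
\end{align}
Feasibility means that $e_i\geq0$ after every update. As in the optimal policy of \cite{arafa18}, energy may be used at the instant it arrives.

An {\it online policy} is a measurable rule that assigns feasible update times to each arrival sequence, finite or infinite, possibly using an independent random seed. For every $t$, its updates in $[0,t]$ must depend only on the seed and the arrivals in $[0,t]$. Let $\Hh_i$ be the history up to $s_i$, including the seed. When $s_{i-1}$ is finite, the strong Markov property shows that $\tau_i$ is exponential with mean $1$ and independent of $\Hh_{i-1}$.

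If $n(t)$ updates have been sent in $[0,t]$, the age is $a(t)\triangleq t-s_{n(t)}$. The cumulative age is $r(T)\triangleq\int_0^Ta(t)\,dt$, so that $r(s_n)=\frac12\sum_{i=1}^nx_i^2$. We seek
\begin{align}\label{eq_main}
\bar r\triangleq\inf\ \limsup_{T\to\infty}\frac{\E[r(T)]}{T},
\end{align}
where the infimum is over all online policies.

\section{Unit-Sized Battery}

The case $B=1$, solved in \cite{wu}, shows the idea. Let $\lambda\approx0.9012$ solve $e^{-\lambda}=\frac12\lambda^2$, and write $u^+\triangleq\max\{u,0\}$. Every update empties the battery, so $x_i\geq\tau_i$ for $i\geq2$. Hence
\begin{align*}
\E\left[\tfrac12(x_i-\lambda)^2\,\middle|\,\Hh_{i-1}\right]\geq\E\left[\tfrac12\left((\tau_i-\lambda)^+\right)^2\right]=e^{-\lambda}=\tfrac12\lambda^2,
\end{align*}
with equality for $x_i=\max\{\tau_i,\lambda\}$. Expanding the square, the area $\frac12x_i^2$ of an interval is on average at least $\lambda$ times its length, whatever the history.

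With a larger battery, a single interval can do better than the long term average by using up stored energy. The next section corrects for this by charging for the energy used.

\section{The General Case}

We take the recursion of \cite{arafa18} as a definition. For $u\geq0$, set $f_0(u)\triangleq\infty$ and, with $e^{-\infty}=0$,
\begin{align}\label{eq_rec}
f_{j+1}(u)\triangleq u+e^{-u}-\tfrac12u^2-e^{-f_j(u)},\quad j\geq0.
\end{align}

\begin{lemma}\label{lem_root}
The equation $f_B(u)=u$ has exactly one solution $\lambda\geq0$. The numbers $\theta_j\triangleq f_j(\lambda)$ satisfy $\theta_0=\infty$ and
\begin{align}\label{eq_order}
1>\theta_1>\cdots>\theta_B=\lambda>\theta_{B+1}>0.
\end{align}
\end{lemma}

\begin{Proof}
We have $f_1(0)=1$, $f_1'(u)=1-u-e^{-u}<0$ for $u>0$, and $f_{j+1}=f_1-e^{-f_j}$. By induction on $j\geq1$, the function $f_j$ is continuous and strictly decreasing, $f_j(0)>0$, and $f_j<f_{j-1}$. Thus $f_B(u)-u$ has a unique zero $\lambda$, and $\lambda>0$. Finally, $\theta_1<f_1(0)=1$ and $\theta_{B+1}=\lambda-\frac12\lambda^2>0$.
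\end{Proof}

The {\it threshold policy} updates as soon as the age is at least $\theta_j$, where $j$ is the current battery level. An arrival resets the threshold to $\theta_B=\lambda$, so this policy chooses $x_i=x_i^*$, where
\begin{align}\label{eq_policy}
x_i^*\triangleq\min\left\{\max\{\tau_i,\lambda\},\,\theta_{e_{i-1}}\right\}.
\end{align}
In words, it clips the wait for the next arrival to the interval $[\lambda,\theta_{e_{i-1}}]$.

For an arbitrary policy, define the {\it potential} $V_i\triangleq\theta_{e_i+1}\in(0,1)$ and the {\it excess cost}
\begin{align}\label{eq_excess}
D_i\triangleq\tfrac12x_i^2-\lambda x_i+V_i-V_{i-1}.
\end{align}
The next lemma is the main step.

\begin{lemma}\label{lem_step}
For every online policy whose update times are almost surely finite, $\E[D_i\,|\,\Hh_{i-1}]\geq0$. Equality holds for a given history if and only if $x_i=x_i^*$ almost surely given that history.
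\end{lemma}

\begin{Proof}
Condition on $\Hh_{i-1}$ throughout, and write $x=x_i$, $\tau=\tau_i$ and $j=e_{i-1}$. Let $y\in[0,\infty]$ be the time the policy would wait if no more energy ever arrived, a standard device for point processes \cite{bremaud}. The history determines $y$. Until the next arrival the policy cannot tell the two situations apart, so
\begin{align*}
\min\{x,\tau\}=\min\{y,\tau\}\triangleq z.
\end{align*}
If $j=0$, feasibility forces $y=\infty$, and the integrals from $y$ to $\infty$ below are absent.

By (\ref{eq_battery}), $V_i=\theta_B=\lambda$ if $\tau\leq y$, and $V_i=\theta_j$ otherwise. Thus
\begin{align}\label{eq_pot}
\E[V_i]=\int_0^y\lambda e^{-t}dt+\int_y^\infty\theta_je^{-t}dt.
\end{align}
Since $x\geq z$, we also have
\begin{align}\label{eq_square}
\tfrac12(x-\lambda)^2\geq\tfrac12\left((z-\lambda)^+\right)^2=\int_0^y(t-\lambda)^+\mathbf{1}_{t<\tau}\,dt.
\end{align}
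Take expectations in (\ref{eq_square}) and add (\ref{eq_pot}):
\begin{align}
\E&\left[\tfrac12(x-\lambda)^2+V_i\right]\nonumber\\
&\geq\int_0^y\max\{t,\lambda\}e^{-t}dt+\int_y^\infty\theta_je^{-t}dt\nonumber\\
&\geq\int_0^\infty\min\left\{\max\{t,\lambda\},\theta_j\right\}e^{-t}dt\label{eq_min}\\
&=\lambda+e^{-\lambda}-e^{-\theta_j}=\tfrac12\lambda^2+\theta_{j+1}.\nonumber
\end{align}
The last line uses $\theta_j\geq\lambda$ and then (\ref{eq_rec}). Since $\theta_{j+1}=V_{i-1}$, this is the claimed inequality.

Equality holds in (\ref{eq_square}) exactly when $x=\max\{z,\lambda\}$, and in (\ref{eq_min}) exactly when $\max\{y,\lambda\}=\theta_j$. Together these conditions are equivalent to $x=x_i^*$ almost surely.
\end{Proof}

To state the theorem, we use the epochs of \cite{arafa18}. Let $l_0<l_1<\cdots$ be the times of the updates that leave $B-1$ units, so that $l_0=s_1$. An {\it epoch} is an interval $(l_{k-1},l_k]$; by (\ref{eq_battery}), it contains at most $B$ updates. A {\it renewal policy} restarts one fixed rule at each $l_k$, ignoring the past, so that its epochs are independent and identically distributed (i.i.d.). Put
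\begin{align*}
c_j\triangleq\sum_{m=j}^{B-1}\theta_m,\quad 0\leq j\leq B,
\end{align*}
so that $0=c_B<\cdots<c_1<c_0=\infty$.

\begin{theorem}\label{thm_main}
In the model of Section~II, the following hold for every $B\geq1$.

(a) For all $T\geq0$, every online policy has $\E[r(T)]\geq\lambda T-2$, and the threshold policy has $\E[r(T)]\leq\lambda T+2$. Hence the threshold policy is optimal for (\ref{eq_main}), and $\bar r=\lambda$.

(b) The threshold policy is a renewal policy. Measure time from the start of an epoch, and let $\tau$ be the time of its first arrival. The updates before $\tau$ occur at those of the constants $c_{B-1},\dots,c_1$ that are smaller than $\tau$. One more update ends the epoch, at time
\begin{align}\label{eq_epoch}
\max\{\tau,\,c_j+\lambda\},\quad\text{where } c_j<\tau\leq c_{j-1}.
\end{align}

(c) Any optimal renewal policy for which $s_1$ and the epoch length have finite second moments follows the rule in (b) almost surely in every epoch.
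\end{theorem}

\begin{Proof}
(a) Fix $T$. Let $N=n(T)+1$ be the index of the first update after $T$, and let $T+\sigma$ be the time of the first arrival after $T$. Then $\sigma$ is exponential with mean $1$ and independent of the history up to $T$. Each full battery pays for at most $B$ updates, so $\E[N]\leq B(T+1)+1$.

Consider a policy with almost surely finite update times and $\E[s_N^2]<\infty$. Since $D_i\geq-2$ and $\E[N]<\infty$, we may interchange expectation and summation in $\sum_iD_i\mathbf{1}_{i\leq N}$. This sum telescopes, and the event $\{i\leq N\}=\{s_{i-1}\leq T\}$ is determined by $\Hh_{i-1}$. Lemma~\ref{lem_step} therefore gives
\begin{align}\label{eq_sum}
\E[r(s_N)]\geq\lambda\E[s_N]+V_0-\E[V_N].
\end{align}

The threshold policy has $s_N\leq T+\sigma+\lambda$ and attains equality in (\ref{eq_sum}). Also, $V_0=\theta_{B+1}\leq V_N$. Hence
\begin{align*}
\E[r(T)]\leq\E[r(s_N)]\leq\lambda(T+1+\lambda)\leq\lambda T+2.
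\end{align*}

Now take any online policy, and let $m(T)=\E[r(T)]$. Alter the policy after time $T$ so that it updates exactly at the arrivals. This changes neither $r(T)$ nor $a(T)$, and gives $s_N=T+\sigma$ and $r(s_N)=r(T)+a(T)\sigma+\frac12\sigma^2$. By (\ref{eq_sum}),
\begin{align*}
m(T)+\E[a(T)]+1\geq\lambda(T+1)-1.
\end{align*}
This holds for the original policy at every $T$. Since $m(T)=\int_0^T\E[a(t)]\,dt$, it says that $e^T\left(m(T)-\lambda T+2\right)$ is nondecreasing. That function is positive at $T=0$, so $m(T)\geq\lambda T-2$.

(b) Suppose that an update at time $c_j<\tau$ leaves $j-1$ units, as is the case for $j=B$ at the start of the epoch. If $\tau>c_{j-1}=c_j+\theta_{j-1}$, then by (\ref{eq_policy}) the next update is at $c_{j-1}$ and leaves $j-2$ units. Otherwise it is at the time (\ref{eq_epoch}) and leaves $B-1$ units, which ends the epoch. Thus each epoch is the same function of its own $\tau$. These variables are i.i.d., by the strong Markov property at the times $l_k$.

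(c) Let the first epoch have length $L$ and cumulative age $R$, and let it end with update $M\leq B+1$. The renewal reward theorem \cite[Sec.~3.6]{ross96} says that, for i.i.d.\ cycles with integrable length $L$ and integrable nonnegative cost $R$, the expected cost per unit time tends to $\E[R]/\E[L]$. By optimality, this ratio is $\lambda$. Since $V_1=V_M=\lambda$,
\begin{align*}
0=\E[R]-\lambda\E[L]=\sum_{i=2}^{B+1}\E\left[D_i\mathbf{1}_{i\leq M}\right].
\end{align*}
The event $\{i\leq M\}$ is determined by $\Hh_{i-1}$. By Lemma~\ref{lem_step}, every term is nonnegative, hence zero, and $x_i=x_i^*$ almost surely for $2\leq i\leq M$. All later epochs use the same rule.
\end{Proof}

Parts (a) and (b) contain \cite[Theorem~1]{arafa18} and the explicit solution that follows it there. In the notation of that paper, with $k=B$, our $c_j$ is $x_j$, the time (\ref{eq_epoch}) is $x_k(\tau)$ up to ties of probability zero, and $f_B(\lambda)=\lambda$ is the equation $p_k(\lambda)=0$. Uniqueness as in (c) cannot extend to all online policies, because the behavior on a bounded initial interval need not affect the long term average.

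\section{Numerical Examples}

Table~\ref{tab} lists rounded thresholds obtained by solving $f_B(u)=u$; the proofs do not use these values. The last entry of each row is both the full battery threshold and the optimal average age.

\begin{table}[h]
\centering
\caption{Optimal thresholds for small batteries.}
\label{tab}
\begin{tabular}{c|cccc}
$B$&$\theta_1$&$\theta_2$&$\theta_3$&$\theta_4$\\\hline
1&0.901&&&\\
2&0.970&0.591&&\\
3&0.987&0.614&0.446&\\
4&0.993&0.622&0.456&0.359
\end{tabular}
\end{table}

The same numbers give the price of energy. For $B=2$, ending an interval with an empty battery instead of one unit raises the potential by $\theta_1-\theta_2\approx0.379$. The sensor spends its last unit just when the age exceeds the optimal average $0.591$ by this amount.

\section{Conclusions}

For a finite battery that is fully recharged at Poisson times, with instantaneous error-free updates, the thresholds of \cite{arafa18} certify their own optimality. Used as a potential, they reduce the problem to the pointwise comparison (\ref{eq_min}). Summing over updates proves optimality among all online policies, with a finite horizon loss of at most $4$ for every battery size. The renewal structure is then read off from the policy.

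\end{document}
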